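# An Actuator Lag Makes the Learning Gap Unbounded: A Closed-Form Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gözel (2026) solved a scalar linear-quadratic problem in which a hidden disturbance misleads an actor-critic learner. The damage there is limited. It is 35% at the default instance, and as the sampling period $h$ shrinks the learned cost approaches a finite ceiling. We show that the ceiling is lost as soon as the action passes through a first-order actuator. This holds however fast the actuator is, and even though the agent observes its state.

For small $h$ the one-step learner has exactly one stabilizing rest point. We locate it and prove that its deployed cost grows like $1/h$, with an explicit constant. Every trajectory of the expected update reaches costs of this size, for every initialization and preconditioner. At our default instance the best memoryless policy is within 1.5% of the ideal controller in the fast-sampling limit, while the rest point costs at least $0.52/h$ times as much.

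Looking further ahead does not restore the ceiling. Every fixed bootstrap horizon, however long compared with the memory of the disturbance, leaves a stable rest point whose cost grows like $h^{-1/2}$.

## 1 Introduction

Gözel (2026) splits the loss of a partially informed agent in two. The *policy-class gap* compares the best representable policy with a controller that sees everything. The *learning gap* compares the policy at which learning rests with the best representable one. In the model of that paper the two gaps are 10.4% and 35%.

Two further findings there limit the harm. The first is a cost law. The learner ends up cancelling the disturbance, so its cost tends to $rC(0)$, the price of control times the power of the disturbance. In a fixed environment the learning gap is therefore bounded. The second finding is numerical: the bad rest point goes away once the bootstrap horizon reaches a few correlation times of the disturbance.

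We ask how far these findings extend, and show that one more coordinate defeats both. We keep the plant, the cost and the learner, and let the applied force follow the commanded force with a lag. The agent observes the applied force. Everything its actions influence is visible, and only an exogenous disturbance is hidden.

**Why the cost diverges.** A temporal-difference critic evaluates the Markov model that best fits the observed transitions. The actor rests when its policy is optimal for that model. As in the scalar problem, this happens at high gain, where the applied force tracks the disturbance and has variance $C(0)$.

The state cost is then negligible, so an optimal regulator has no reason to move the actuator's stable pole. In the fitted model the applied force must therefore relax at the actuator's own rate $\alpha$. A variable that relaxes at rate $\alpha$ and keeps variance $C(0)$ needs increments of variance about $\alpha hC(0)$ per step. A command $u$ moves the force by only about $\alpha hu$. The commands must have variance of order $C(0)/(\alpha h)$.

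**Contributions.**

- *Two exact equations for a rest point* (§3). They hold at every sampling period.
- *Where learning rests* (§4). For small $h$ there is exactly one stabilizing rest point. One algebraic equation gives its location.
- *What it costs* (§5). The cost is an explicit multiple of $1/h$. The same quantity bounds the limit superior of the cost along every learning trajectory from below.
- *What lookahead achieves* (§6). For $\lambda$ near one there is a stable rest point with cost of order $\sqrt{1-\lambda}/h$.

All statements concern the expected update, as do the closed forms of Gözel (2026). We do not claim that a long horizon leaves no good rest point. Section 7 states the scope.

## 2 Setting: a linear-quadratic problem with an actuator

### 2.1 Environment

The plant is
$$\dot v=y+\zeta,\qquad \dot y=\alpha(u-y).\tag{1}$$
Here $u$ is the command and $y$ is the applied force. The hidden disturbance $\zeta$ is a stationary Ornstein–Uhlenbeck process with autocovariance $Ce^{-\gamma|t|}$, so $C=C(0)$. Replacing the second equation by $y=u$ gives the exogenous-disturbance model of Gözel (2026), for which the cost law is proved (Theorem 3 and Corollary 2 there).

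The agent observes $(v_n,y_n)$ at time $nh$ and holds $u_n$ for one period. It pays $c_n=h(qv_n^2+ru_n^2)$ and discounts by $\beta=e^{-\rho h}$. All parameters are positive, and only $h$ and the trace parameter $\lambda$ vary. The *default instance* takes $C=0.3$, $\gamma=q=r=1$ and $\rho=0.05$ from the scalar study, and adds $\alpha=1$.

### 2.2 Learning algorithm

The behaviour policy is $u_n=-k_1v_n-k_2y_n+\eta_n$, with independent $\eta_n\sim\mathcal N(0,s_e)$. We consider stabilizing gains $k$ and take expectations in the stationary loop.

The critic $V$ is the LSTD($\lambda$) fixed point over polynomials of degree at most two in $(v,y)$. With $\delta_n=c_n+\beta V(v_{n+1},y_{n+1})-V(v_n,y_n)$, this means that $\sum_{j\ge0}(\beta\lambda)^j\delta_j$ is orthogonal to every such polynomial in $(v_0,y_0)$. The actor follows $\dot k=-\hat g_\lambda(k)$, where
$$\hat g_\lambda(k)=-\frac1{s_e}\,\mathbb E\Big[\eta_0\,(v_0,y_0)^\top\sum_{j\ge0}(\beta\lambda)^j\delta_j\Big].$$
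This is the expected update under generalized advantage estimation (Schulman et al., 2016). A *rest point* is a stabilizing zero of $\hat g_\lambda$. The *deployed cost* is $J(k)=\mathbb E[qv_n^2+ru_n^2]$ with exploration switched off.

### 2.3 Two reference values

Let $J^*$ be the optimal average cost of a continuous-time controller that also observes $\zeta$. Let $J_{\rm ml}=\inf_kJ(k)$.

**Proposition 1 (Small policy-class gap).** *At the default instance, $J^*=2(\sqrt3-1)C$ and $\limsup_{h\to0}J_{\rm ml}\le1.485\,C<1.015\,J^*$.*

### 2.4 An exact sampling reduction

Put $\varepsilon=1-e^{-\alpha h}$ and $\tau=1/\varepsilon-1/(\alpha h)$. Then $\tau\in(\frac12,1)$, and $\tau\to\frac12$ as $h\to0$. Define
$$\kappa_1=\varepsilon hk_1,\qquad \tilde\kappa=\varepsilon(1+k_2),\qquad \kappa_2=\tilde\kappa+\tau\kappa_1,\qquad \tilde\eta_n=\varepsilon\eta_n,\qquad s=\varepsilon^2s_e.$$
We replace $v$ by the intended increment of the force,
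$$p_n=\varepsilon(u_n-\eta_n-y_n)=-\kappa_1v_n/h-\tilde\kappa y_n,$$
and write $x_n=(y_n,p_n)^\top$. Let $\Delta$ be the forward difference, and let $\bar\zeta_n$ be the average of $\zeta$ over the $n$th period.

**Lemma 1 (Reduction).** *At every $h$,*
$$\Delta y=p+\tilde\eta,\qquad \Delta p=-\kappa_1(y+\bar\zeta)-\kappa_2(p+\tilde\eta).\tag{2}$$
*With $\ell=(\varepsilon,1)^\top$, $\tilde\ell=(\tilde\kappa,1)^\top$ and $Q=qh^2\varepsilon^2/(r\kappa_1^2)$, the stage cost is*
$$c_n=\frac{hr}{\varepsilon^2}\Big[(\ell^\top x_n+\tilde\eta_n)^2+Q(\tilde\ell^\top x_n)^2\Big].\tag{3}$$
*The gain is stabilizing exactly when*
$$\kappa_1>0,\qquad d:=\kappa_2-\kappa_1>0,\qquad w:=4-2\kappa_2+\kappa_1>0.$$

*Proof.* Integrating (1) gives $\Delta y=\varepsilon(u-y)$ and $\Delta v=h(y+\tau\Delta y+\bar\zeta)$. Substitution gives (2) and (3). The characteristic polynomial is $f(z-1)$, where $f(\xi)=\xi^2+\kappa_2\xi+\kappa_1$. The three inequalities are its Schur stability conditions. ∎

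Since $\kappa_1+2d+w=4$, the stabilizing gains form an open triangle. We write $B=(1,-\kappa_2)^\top$ and $M=\ell\ell^\top+Q\tilde\ell\tilde\ell^\top$.

## 3 The aliased critic and the rest-point equations

The proofs for this section are in Appendix A.

### 3.1 Stationary moments

Put $Y=\mathbb Ey^2$, $\Pi=\mathbb Ep^2$, $\gamma_h=e^{\gamma h}-1$ and $\rho_h=e^{\rho h}-1$. Also put
$$\varphi=\frac{2(\cosh\gamma h-1)}{(\gamma h)^2}=1+O(h^2),\qquad \varphi_1=\frac{2(\sinh\gamma h-\gamma h)}{(\gamma h)^2}=\frac{\gamma h}3+O(h^3),\qquad L=\frac{C\varphi\kappa_1^2}{f(\gamma_h)}.$$

**Lemma 2 (Moments).** *For every stabilizing gain, $\mathbb E[yp]=-\frac12(\Pi+s)$, $Y\ge s/(2d)$, and*
$$\kappa_1Y=(1+\gamma_h)L+\Pi-\tfrac12d(\Pi+s),\tag{4}$$
$$\tfrac12dw\,\Pi=\gamma_hL(2-d+\gamma_h)-C\varphi_1\kappa_1^2+s\big(\kappa_1+\tfrac12d(\kappa_2+d)\big).\tag{5}$$

A superscript $\circ$ denotes a moment at $s=0$. By (3),
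$$J=\frac r{\varepsilon^2}\Big[(1-\varepsilon)\Pi^\circ+\varepsilon^2Y^\circ+Q\,\mathbb E^\circ(\tilde\ell^\top x)^2\Big].\tag{6}$$

### 3.2 The model that the critic fits

The critic treats the predictable part of the disturbance as dynamics. Define $a$ and $\psi$ by
$$-\kappa_1\mathbb E[\bar\zeta_n\mid x_n]=(\kappa_1-a)y_n+\psi p_n,$$
and put $b=\kappa_2-\psi$ and $\omega=b-a$. Then
$$\mathbb E[x_{n+1}\mid x_n,\tilde\eta_n]=\hat Fx_n+B\tilde\eta_n,\qquad \hat F=\begin{pmatrix}1&1\\-a&1-b\end{pmatrix},\qquad \det\hat F=1-\omega.$$

**Lemma 3 (Fitted model).** *The matrix $\hat F$ is stable, $0<a<\kappa_1$, $\psi>0$ and $\omega>0$. Moreover,*
$$(\kappa_1-a)Y=L+\tfrac12\psi(\Pi+s),\tag{7}$$
$$\psi\Pi=\gamma_hL+\tfrac12(\kappa_1-a)(\Pi+s),\tag{8}$$
$$aY=\Pi-\tfrac12\omega(\Pi+s)-\psi s.\tag{9}$$

### 3.3 The actor's rest points

Put
$$\Phi(\xi)=\frac{\xi(\xi+\rho_h)}{1-\xi},\qquad Z=(1-\varepsilon)(1+\psi),\qquad N_0=\sqrt Q\,(a+\tilde\kappa\psi),\qquad N_1=\sqrt Q\,\tau\kappa_1.$$

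**Proposition 2 (Rest-point equations).** *A stabilizing gain satisfies $\hat g_0=0$ if and only if $\omega<1$ and*
$$\Phi(\omega)-\frac{a(2-\omega+\rho_h)}{1-\omega}=\Phi(\varepsilon)+\Phi(-\psi)-\frac{N_1(N_0-N_1)}Z,\tag{10}$$
$$\frac{a(a+b\rho_h+\rho_h^2)}{1-\omega}=\Phi(\varepsilon)\Phi(-\psi)+\frac{N_0(N_0+\rho_hN_1)}Z.\tag{11}$$

The proof applies the return-difference identity of Kalman (1964) to the fitted model. It also shows that the quadratic critic solves the TD(0) equation among all square-integrable functions of the observation. Richer features would give the same update.

## 4 The rest point: a closed-form law

Let $\Gamma=\gamma/\alpha$, and let $\chi$ be the smallest positive root of
$$3\big[\Gamma(1-\chi)-2\chi^2\big]\big[\Gamma(1-2\chi-\chi^2)+\chi(1-\chi)\big]=\Gamma\chi^2(1+\chi)^2.\tag{12}$$
This root exists and lies in $(0,\frac23)$.

**Theorem 1 (Location).** *Suppose $\rho\le\alpha$. For all sufficiently small $h$, the update $\hat g_0$ has exactly one rest point $k_{\rm eq}$. It satisfies*
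$$\alpha h^2k_1=\frac{4\chi^2}{(1-\chi)(\Gamma+\chi)}+O(h),\qquad \alpha hk_2=\frac{4\chi}{1-\chi^2}+O(h).$$

Uniqueness holds over the whole stabilizing triangle. Much of the proof (Appendix B) excludes rest points at bounded gain, at intermediate scales and near the stability boundary.

The limit does not involve $q$, $r$, $\rho$, $C$ or $s_e$. In the scalar model, stronger exploration lowers the limiting gain. Here no fixed amount of exploration changes it.

## 5 The deployed cost

**Theorem 2 (Cost).** *Suppose $\rho\le\alpha$, and let $h\to0$.*

*(a) At deployment of $k_{\rm eq}$, we have $\mathbb Ev^2=O(h^2)$, $\mathbb E(y+\bar\zeta)^2=O(h)$ and*
$$J(k_{\rm eq})=\frac{2\chi}{\alpha h}\,rC+O(1).$$

*(b) Let $A(k)$ be any continuously differentiable field of invertible matrices on the stabilizing set. Every maximal forward solution of $\dot k=-A(k)\hat g_0(k)$ in that set satisfies*
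$$\limsup_{t\to t_{\max}}J(k(t))\ge\frac{2\chi}{\alpha h}\,rC-O(1).$$
*The error term depends on neither $A$ nor the initial gain.*

Part (a) shows which half of the scalar cost law survives. The learner still cancels the disturbance, but the price of cancelling it through an actuator diverges. Part (b) covers both the ordinary and the natural gradient. It applies even to a learner started at the best memoryless policy.

When $\Gamma=1$, both brackets in (12) equal $(1-2\chi)(1+\chi)$. Hence $\chi=(6-\sqrt3)/11\approx0.388$. The default instance gives the following comparison as $h\to0$.

| Controller | Cost |
|---|---|
| Optimal, observing $\zeta$ | $0.4392$ |
| Best memoryless | at most $0.4455$ |
| Rest point of the learner | about $0.2328/h$ |

A fast actuator changes only the constant. As $\alpha\to\infty$, equation (12) gives $\chi\sim\sqrt{\Gamma/2}$, and the cost diverges for each finite $\alpha\ge\rho$.

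## 6 The bootstrap horizon

We measure lookahead by $T=h/(1-\lambda)$. At fixed $T$, the horizon $h/(1-\beta\lambda)$ used by Gözel (2026) tends to $T/(1+\rho T)$. Finite values of $T$ thus cover every horizon short of the Monte Carlo value $1/\rho$. Put
$$\Lambda=\frac{\alpha(\alpha+\rho)-\gamma\rho/2}{2\gamma+\rho}.$$
At the default instance $\Lambda=\frac12$. When $\Lambda>0$, let $\kappa_T$ be the unique root in $(0,2)$ of
$$\kappa\Big(\frac{\Lambda\kappa}3+\frac{\alpha^2s_eT}C\Big)=\frac\gamma2(2-\kappa)^2.$$

**Theorem 3 (Unbounded cost at every finite horizon).** *Suppose $\Lambda>0$. For every $T_0>0$ there is $\lambda_0<1$ with the following property. If $\lambda_0\le\lambda<1$ and $0<h\le T_0(1-\lambda)$, then $\dot k=-\hat g_\lambda(k)$ has a locally exponentially stable rest point with deployed cost*
$$J=\frac{\sqrt{2\gamma\Lambda\kappa_T}}{\alpha^2}\cdot\frac{\sqrt{1-\lambda}}h\cdot rC\,\Big(1+O\big(\sqrt{1-\lambda}\big)\Big).$$
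*The error is uniform in $h$.*

The proof is in Appendix C. For fixed $\lambda\in[\lambda_0,1)$, the cost is of order $1/h$. For a fixed horizon $T$, it is asymptotic to
$$\frac{rC}{\alpha^2}\sqrt{\frac{2\gamma\Lambda\kappa_T}{Th}}.$$
No choice of $T$ that depends only on the environment can therefore bound the cost of all stable rest points uniformly in $h$.

## 7 Limitations

The theorems are asymptotic, and we give no explicit threshold on $h$. They concern the expected update with the critic at its fixed point. We have neither analysed nor simulated the stochastic iterates.

Theorem 2(b) bounds a limit superior and does not assert convergence to $k_{\rm eq}$. Theorem 3 is local. A good rest point may coexist with the bad one, and we do not estimate their basins. The range $0<\lambda<\lambda_0$ is not covered.

The example charges for the command and does not saturate it. The proofs also use the roughness of the Ornstein–Uhlenbeck process. A mean-square differentiable disturbance can be cancelled through a first-order actuator at finite cost.

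## 8 Related work

The closest work is Gözel (2026). We take from it the two gaps, the learner, the scalar plant and the idea of studying gains that scale with the sampling rate. Its scalar theorems are consistent with ours. Our results show that its ceiling and its horizon heuristic do not extend to general linear plants.

That one-step temporal-difference learning evaluates a Markov model fitted to the observations goes back to Singh, Jaakkola and Jordan (1994); see also Allen et al. (2024). Cayci, He and Srikant (2024) and Lambrechts, Ernst and Mahajan (2025) bound the effect of aliasing on actor-critic methods from above. Leon and Kara (2026) bound the loss from treating correlated noise with a finite-memory model. Baxter and Bartlett (2001) bound the bias of a discounted gradient estimate through the mixing time. None of these upper bounds determines the cost of a rest point.

Adaptive control has related phenomena. Self-tuning controllers can settle on suboptimal gains under general cost criteria (Lin, Kumar and Seidman, 1985), and coloured noise biases least-squares identification (Duncan, Mandl and Pasik-Duncan, 1992). Rohrs et al. (1985) showed that fast unmodelled dynamics can destabilize adaptive schemes. Our actuator is observed, and the fitted model represents it exactly. Tallec, Blier and Ollivier (2019) describe a different failure at small time steps, the collapse of action-value differences, which needs no hidden state.

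## 9 Conclusion

In one fixed environment with two observed coordinates, the policy-class gap is below 1.5% at fast sampling while the learning gap is unbounded. One-step bootstrapping has a single rest point, with cost of order $1/h$. A fixed bootstrap horizon leaves a stable rest point with cost of order $h^{-1/2}$. Whether some other fixed linear plant forces growth faster than $1/h$ remains open.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

When $\alpha=\gamma=1$, the net force $z=y+\zeta$ obeys $\dot v=z$ and $dz=(u-z)\,dt+\sqrt{2C}\,dW$. The stabilizing Riccati solution of this regulator is
$$\begin{pmatrix}\sqrt3&1\\1&\sqrt3-1\end{pmatrix}.$$
Hence $J^*=2C(\sqrt3-1)$.

Fix $K_1=k_1>0$ and $K_2=1+k_2>0$. As $h\to0$, $J(k)$ tends to the continuous-time cost of the same gain. Let $\xi$ be the stationary solution of $\ddot\xi+K_2\dot\xi+K_1\xi=\zeta$. Then $v=\dot\xi+K_2\xi$ and $u=-K_1(\dot\xi+\xi)$. The moments are $\mathbb E\xi\dot\xi=0$ and
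$$\mathbb E\dot\xi^2=\frac C{K_2(1+K_1+K_2)},\qquad \mathbb E\xi^2=\frac{1+K_2}{K_1}\,\mathbb E\dot\xi^2.$$
The cost is $(1+K_1^2)\mathbb E\dot\xi^2+(K_1^2+K_2^2)\mathbb E\xi^2$. Along $K_1=0.9K_2\to\infty$ it tends to $(2.539/1.71)\,C<1.485\,C$. ∎

### A.2 Proof of Lemma 2

Integrating the autocovariance gives
$$\mathbb E[\bar\zeta_0\bar\zeta_j]=C\varphi e^{-\gamma h|j|}-C\varphi_1\mathbf 1_{j=0}.\tag{13}$$
By (2),
$$f(\Delta)y=\Delta\tilde\eta-\kappa_1\bar\zeta,\qquad f(\Delta)p=-(\kappa_2\Delta+\kappa_1)\tilde\eta-\kappa_1\Delta\bar\zeta.\tag{14}$$
Both filters are strictly causal, so only the exponential part of (13) enters $\mathbb E[\bar\zeta_nx_n]$. Evaluating the filters at $\Delta=\gamma_h$ gives
$$-\kappa_1\mathbb E[\bar\zeta y]=L,\qquad-\kappa_1\mathbb E[\bar\zeta p]=\gamma_hL.\tag{15}$$

Stationarity of $y^2$ gives $X:=\mathbb E[yp]=-\frac12(\Pi+s)$. Stationarity of $yp$ gives
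$$X=(1-\kappa_2)(X+\Pi)-\kappa_1(Y+X)+(1+\gamma_h)L-\kappa_2s,$$
which is (4). Stationarity of $p^2$ gives
$$\Pi=(1-\kappa_2)^2\Pi+\kappa_1^2Y+C(\varphi-\varphi_1)\kappa_1^2+\kappa_2^2s+2(1-\kappa_2)(\gamma_hL-\kappa_1X)-2\kappa_1L.$$
Substituting (4) and $C\varphi\kappa_1^2=Lf(\gamma_h)$ yields (5).

At $C=0$, equations (4) and (5) give $Y=2s/(dw)\ge s/(2d)$. The independent disturbance can only increase $Y$. ∎

### A.3 Proof of Lemma 3

Let $\Sigma=\mathbb E[xx^\top]$. Then
$$\Sigma-\hat F\Sigma\hat F^\top=sBB^\top+\kappa_1^2\operatorname{Var}(\bar\zeta_n\mid x_n)\operatorname{diag}(0,1).$$
The right side is positive definite. So $\Sigma$ is positive definite and $\hat F$ is stable. The Schur conditions for $\hat F$ give $a>0$ and $\omega>0$.

By (15), the normal equations of the regression are $\Sigma(\kappa_1-a,\psi)^\top=L(1,\gamma_h)^\top$. These are (7) and (8). The off-diagonal entry of $\Sigma$ is negative, so $\Sigma^{-1}$ has positive entries. Hence $\kappa_1-a>0$ and $\psi>0$. Finally, subtracting (7) from (4) and eliminating $\gamma_hL$ by (8) gives (9). ∎

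### A.4 Proof of Proposition 2

Let $P\succeq0$ solve $P=M+\beta\hat F^\top P\hat F$. The loop is Gaussian, so $V=(hr/\varepsilon^2)x^\top Px+\text{const}$ solves
$$V(x_n)=\mathbb E[c_n+\beta V(x_{n+1})\mid x_n].$$
The right side is a contraction on $L^2$, and so is its projection onto the features. Thus $V$ is the TD(0) critic.

The residual $x_{n+1}-\hat Fx_n-B\tilde\eta_n$ is independent of $(x_n,\tilde\eta_n)$. Therefore
$$\mathbb E[x_0\tilde\eta_0\delta_0]=\frac{2hrs}{\varepsilon^2}\,\Sigma\,\mathcal E,\qquad \mathcal E:=\ell+\beta\hat F^\top PB.$$
So $\hat g_0=0$ exactly when $\mathcal E=0$.

Let $R(z)=(zI-\hat F)^{-1}B$. For $zz'=1/\beta$, write $R=R(z)$ and $R'=R(z')$. Since $zR=\hat FR+B$, we have $R^\top PR'=\beta(\hat FR+B)^\top P(\hat FR'+B)$. This rearranges to
$$(1+\ell^\top R)(1+\ell^\top R')+Q(\tilde\ell^\top R)(\tilde\ell^\top R')=1+\beta B^\top PB+\mathcal E^\top(R+R').\tag{16}$$
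With $\xi=z-1$ and $\hat f(\xi)=\xi^2+b\xi+a$, direct computation gives
$$\hat fR=\begin{pmatrix}\xi-\psi\\-a-\kappa_2\xi\end{pmatrix},\qquad \hat f\,(1+\ell^\top R)=(\xi+\varepsilon)(\xi-\psi),\qquad \sqrt Q\,\hat f\,\tilde\ell^\top R=-(N_0+N_1\xi).$$

If $\mathcal E=0$, the left side of (16) is a positive constant. Conversely, suppose it is constant. The poles of $\mathcal E^\top R(z)$ lie inside the unit disc, and those of $\mathcal E^\top R(1/(\beta z))$ lie outside. So $\mathcal E^\top R$ has no poles, and being strictly proper it vanishes. The two entries of $R$ are linearly independent because $a+\kappa_2\psi>0$. Hence $\mathcal E=0$.

It remains to decide when the left side is constant. Put $\xi'=z'-1$ and $t=\xi\xi'$, so that $\xi+\xi'=\rho_h-t$. The left side of (16) is a ratio of quadratics in $t$. Its numerator is
$$Z\big(t+\Phi(\varepsilon)\big)\big(t+\Phi(-\psi)\big)-N_1(N_0-N_1)t+N_0(N_0+\rho_hN_1).$$
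Its denominator is
$$\hat f(\xi)\hat f(\xi')=(1-\omega)t^2+\big[\omega(\omega+\rho_h)-a(2-\omega+\rho_h)\big]t+a(a+b\rho_h+\rho_h^2).$$
The ratio is a positive constant exactly when $\omega<1$ and (10) and (11) hold. ∎

## B Proofs of the location and cost theorems

### B.1 Proof of Theorem 1

In Steps 1–4 we take any sequence of rest points with $h\to0$, and pass to subsequences freely. The constants in $\lesssim$ and $\asymp$ do not depend on $h$. By Lemmas 1 and 3,
$$0<a<\kappa_1<\kappa_2=a+\omega+\psi<4,\qquad \tilde\kappa\asymp\kappa_2,\qquad Z\asymp1,\qquad s\asymp N_1\asymp h^2.$$
Also $\Phi(\varepsilon)\sim\alpha(\alpha+\rho)h^2$ and $\Phi(-\psi)\ge-\rho_h^2/4$. Since $\rho\le\alpha$, it follows that $\Phi(\varepsilon)+\Phi(-\psi)\asymp h^2+\psi^2$.

**Step 1: bounds from the rest-point equations.** Equation (11) gives
$$N_0^2\lesssim\frac{a(a+bh+h^2)}{1-\omega}+h^4.\tag{17}$$
Suppose $\omega\to1$. Multiplying (10) by $1-\omega$ and using (17) gives $a\to1$. Since $\kappa_1>a$, we get $N_0=O(h^2)$. The right side of (11) then tends to zero while the left side diverges. Hence $1-\omega\gtrsim1$.

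Now (17) gives $N_0\lesssim a+h$, so the last term of (10) is $o(a+h^2)$. Equation (10) then yields $\omega(\omega+h)\asymp a+h^2+\psi^2$. In particular $\omega\gtrsim h$, and
$$\omega^2\asymp a+h^2+\psi^2,\qquad \kappa_2\asymp\omega,\qquad L\asymp\frac{\kappa_1^2}{\kappa_1+h\omega}.\tag{18}$$
Using (17) and (11) again,
$$N_0\asymp\frac{h^2(a+\omega\psi)}{\kappa_1},\qquad N_0\lesssim a+h\omega,\qquad a\lesssim h\omega+N_0.\tag{19}$$

**Step 2: $\omega$ does not tend to zero.** Suppose it does. Then $\kappa_1,d=O(\omega)$, $a=O(\omega^2)$, $w=4+O(\omega)$ and $\kappa_1^2=o(L)$. Equation (5) gives $hL\lesssim\omega\Pi$, because its exploration term is positive. Equations (5) and (8) also give
$$d\Pi=(1+o(1))\gamma_hL+\tfrac12s\kappa_1+O(s\omega^2),$$
$$\psi\Pi=\gamma_hL+\tfrac12\kappa_1(\Pi+s)+O\big(\omega^2(\Pi+s)\big).$$
Subtracting, and using $d-\psi=\omega+a-\kappa_1$, we obtain
$$\big(\omega-\tfrac12\kappa_1+o(\omega)\big)\Pi=O(s\omega^2).\tag{20}$$

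*Case $\kappa_1\gtrsim\omega$.* Here $L\asymp\omega$, so $\Pi\gtrsim h$. By (19), $N_0\lesssim h^2\omega$ and $a\lesssim h\omega$. Equations (9) and (4) now give
$$\Pi\asymp aY\lesssim h\kappa_1Y\lesssim h(L+\Pi)\lesssim(\omega+h)\Pi.$$
This is impossible.

*Case $\kappa_1=o(\omega)$.* By (20), $\Pi\lesssim s\omega$, and so $L\lesssim h\omega^2$. By (18), $\kappa_1^2\lesssim h\omega^2(\kappa_1+h\omega)$. Hence $a<\kappa_1\lesssim h\omega^{3/2}=o(h\omega)$.

The first two relations in (19) give $\psi\lesssim\kappa_1/h=o(\omega)$. Then (18) forces $\omega\asymp h$. Thus $a=o(h^2)$ and $\psi=o(h)$, and (11) gives $N_0=o(h^2)$. By (19),
$$a+h\psi=o(\kappa_1).$$
On the other hand, (8) gives $L\le\psi\Pi/\gamma_h\lesssim\psi s$. Then (7) gives $(\kappa_1-a)Y\lesssim\psi s$. Since $Y\ge s/(2d)\gtrsim s/h$, we get $\kappa_1\lesssim a+h\psi$, a contradiction.

**Step 3: the remaining scales.** We now have $\omega\asymp1$. By (18), $a+\psi\asymp1$. Then (19) gives $h^2/\kappa_1\asymp N_0\lesssim\kappa_1+h$. It follows in turn that $\kappa_1\gtrsim h$, $N_0\lesssim h$, $a\lesssim h$ and $\psi\asymp1$. Equation (11) then gives $a\asymp h$.

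By (18), $L\asymp\kappa_1$. So (7) gives $Y\gtrsim1$, and (9) gives $\Pi\asymp hY\gtrsim h$. By (8), $\Pi\lesssim\kappa_1(h+\Pi)\lesssim\kappa_1\Pi$. Hence $\kappa_1\asymp1$. Consequently $N_0=O(h^2)$ and $L=C\kappa_1+O(h)$, and (4) gives $Y\to C$.

**Step 4: the limit.** In this step the symbols denote subsequential limits, and $\bar a=\lim a/h$. Equation (10) becomes $\omega^2/(1-\omega)=\psi^2/(1+\psi)$, so $\psi=\omega/(1-\omega)$. Equation (11), divided by $h^2$, becomes $\bar a(\bar a+\rho\omega)=\alpha(\alpha+\rho)\omega^2$, so $\bar a=\alpha\omega$.

Put $\chi=\omega/(2-\omega)\in(0,1)$. Equations (9) and (8) give
$$\frac\Pi h\to2\alpha\chi C,\qquad \psi=\frac{2\chi}{1-\chi},\qquad \kappa_2=\frac{4\chi}{1-\chi^2},\qquad \kappa_1=\frac{2\chi\psi}{\Gamma+\chi}.\tag{21}$$
Divide (5) by $h$ and use $2-d=\frac12(w+\kappa_1)$. The limit is
$$\chi\,dw=\Gamma\kappa_1\Big(\frac w2+\frac{\kappa_1}6\Big).\tag{22}$$
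The right side is positive, so $d,w>0$. The limit is therefore interior to the triangle.

By (21), equation (22) reads $U(\chi)W(\chi)=\Gamma/3$, where
$$U=\frac{2\chi d}{\kappa_1}-\Gamma=\frac{\Gamma(1-\chi)-2\chi^2}{1+\chi},\qquad W=\frac w{\kappa_1}=\Gamma\Big(\frac1{\chi^2}-\frac3\chi+\frac2{1+\chi}\Big)+\frac{1-\chi}{\chi(1+\chi)}.$$
This is (12), with $U,W>0$.

On $[\frac23,1)$ we have $U\le\Gamma/5$ and $W\le3/10$, so there is no solution there with $U,W>0$. On $(0,\frac23]$ both functions have negative derivative, and $UW\to\infty$ at zero. So exactly one solution has $U,W>0$. It is the smallest positive root of (12), and $(UW)'<0$ there. Every sequence of rest points therefore converges to the single interior point $\kappa^*$ given by (21).

**Step 5: existence and uniqueness.** By (4) and (5), $Y$ and $\Pi/h$ extend analytically to a neighbourhood of $(\kappa,h)=(\kappa^*,0)$. At $h=0$ they equal $C$ and $2\alpha C\chi(\kappa)$, where $\chi(\kappa)$ is now defined by (22). Equation (7), equation (8) divided by $h$, and equation (9) then show that $\psi$, $\omega$ and $a/h$ extend analytically. Their values at $h=0$ are
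$$\psi=\frac{\kappa_1(\Gamma+\chi)}{2\chi},\qquad \omega=\kappa_2-\psi,\qquad \bar a=\alpha\chi(2-\omega).$$

Thus (10), and (11) divided by $h^2$, are analytic equations in $(\kappa,h)$. At $h=0$, near $\kappa^*$, their residuals are an invertible matrix times
$$\big(\psi-\omega/(1-\omega),\ \bar a-\alpha\omega\big)^\top.$$
This vector vanishes at $\kappa^*$.

Take a direction in the kernel of its Jacobian. Along it, the expressions (21) for $\kappa_1$ and $\kappa_2$ in terms of $\chi$ hold to first order. Differentiating (22) gives $(UW)'\,\mathrm d\chi=0$. So $\mathrm d\chi=0$, and the direction is zero.

The implicit function theorem now gives exactly one rest point near $\kappa^*$, at distance $O(h)$. Steps 1–4 exclude all others for small $h$. Converting from $\kappa$ to $k$ gives the stated formulas. ∎

### B.2 Proof of Theorem 2

(a) At $k_{\rm eq}$, setting $s=0$ changes $\Pi$ and $Y$ by $O(h^2)$. Hence $\Pi^\circ=2\alpha\chi Ch+O(h^2)$ and $Y^\circ=C+O(h)$. Since $Q=O(h^4)$, equation (6) gives the cost. The bound on $v$ follows from $v=-h\tilde\ell^\top x/\kappa_1$. Finally, (13) and (15) give
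$$\mathbb E^\circ(y+\bar\zeta)^2=Y^\circ-2L/\kappa_1+C(\varphi-\varphi_1)=O(h).$$

(b) First we show that $J\to\infty$ at the boundary of the triangle. At deployment,
$$u=-\frac{\kappa_1}\varepsilon\,\frac{\Delta+\varepsilon}{f(\Delta)}\,\bar\zeta,\qquad v=h\,\frac{\Delta+\tilde\kappa}{f(\Delta)}\,\bar\zeta,$$
and $\bar\zeta$ has a continuous, positive spectral density. At a boundary point with $\kappa_1>0$, the first filter has a pole on the unit circle. At a boundary point with $\kappa_1=0$, the second filter is $h/\Delta$. Fatou's lemma gives the claim. So we may assume that the trajectory stays in a compact subset of the triangle.

Let $I$ be the segment from the rest point to the side $d=0$ along which $\kappa_1/w$ is constant. Along $I$, $d$ decreases while $\kappa_1$ and $w$ increase. By (5), uniformly on $I$,
$$\Pi^\circ=\gamma hC\,\frac{\kappa_1}d\Big(1+\frac{\kappa_1}{3w}\Big)(1+O(h)).$$
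The leading expression is smallest at the rest point. By (6), $J\ge2\chi rC/(\alpha h)-O(1)$ on $I$.

We use two classical facts about $C^1$ planar vector fields (Perko, 2001, Chapter 3). A nonempty compact forward limit set containing no zero of the field is a periodic orbit (Poincaré–Bendixson). A periodic orbit in a simply connected domain encloses a zero.

The only zero of $A\hat g_0$ is $k_{\rm eq}$. So the limit set either contains $k_{\rm eq}$ or is a closed curve around it. In both cases it meets $I$, which proves the bound. ∎

## C Proof of the horizon theorem

Put $\mu=\sqrt{1-\lambda}$, so that $h=T\mu^2\le T_0\mu^2$. Parametrize the gain by the roots of $f$:
$$f(\xi)=(\xi+\theta_1)(\xi+\theta_2),\qquad \theta_1=\mu m,\qquad \theta_2=\kappa.$$
Then $\kappa_1=\mu m\kappa$, $\kappa_2=\kappa+\mu m$ and $Q=O(h^3)$. Also put $\theta_0=1-e^{-\gamma h}$ and $z_i=1-\theta_i$.

All estimates are as $\mu\to0$. They are uniform for $T\in(0,T_0]$ and for $(m,\kappa)$ in a compact subset of $(0,\infty)\times(0,2)$. Such gains are stabilizing for small $\mu$.

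**Step 1: lag covariances.** By (13), the spectral density of $\bar\zeta$ is
$$S(z)=\frac{C\varphi(1-z_0^2)z}{(z-z_0)(1-zz_0)}-C\varphi_1.$$
Since $(z-z_0)(1-zz_0)=z\theta_0^2-z_0(1-z)^2$, for $i=1,2$ we have
$$S(z_i)=-\gamma hC\Big(\frac{2z_i}{\theta_i^2}+\frac13\Big)+O(h^3/\theta_i^4).$$
By (14), for $j\ge0$,
$$\mathbb E[y_jx_0]=\frac1{2\pi\mathrm i}\oint_{|z|=1}\begin{pmatrix}\kappa_1^2zS(z)-s(1-z)^2\\(1-z)\big[\kappa_1^2S(z)+s(\kappa_2(1-z)+\kappa_1z)\big]\end{pmatrix}\frac{z^j\,dz}{(z-z_1)(z-z_2)(1-zz_1)(1-zz_2)}.$$
The only poles in the disc are $z_0,z_1,z_2$. Taking residues gives $\mathbb E[y_jx_0]=\sum_iz_i^j\mathbf c_i$, with $\mathbf c_i=(A_i,D_i)^\top$ and
$$\begin{aligned}
A_0&=C(1+O(\mu)),&D_0&=\gamma hC(1+O(\mu)),\\
A_1&=-\frac{\gamma hC}{\mu m}(1+O(\mu)),&D_1&=-\gamma hC(1+O(\mu)),\\
A_2&=O(h\mu^2),&D_2&=\frac{h\mu^2}{2-\kappa}\Big[\gamma Cm^2\Big(\frac{2(1-\kappa)}{\kappa^2}+\frac13\Big)-\alpha^2s_eT+O(\mu)\Big].
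\end{aligned}\tag{23}$$
Now $p_j=y_{j+1}-y_j-\tilde\eta_j$, and $\tilde\eta_j$ is independent of $x_0$. Hence
$$\Sigma_j:=\mathbb E[x_jx_0^\top]=\sum_{i=0}^2z_i^j\,\mathbf a_i\mathbf c_i^\top,\qquad \mathbf a_i=(1,-\theta_i)^\top.$$

**Step 2: the critic.** Let $(hr/\varepsilon^2)x^\top Px$ be the quadratic part of the critic. Its other terms do not affect the update, by Gaussian symmetry. By Isserlis' formula, orthogonality to the centred quadratic features reads
$$\sum_{j\ge0}(\beta\lambda)^j\big[\Sigma_j^\top(M-P)\Sigma_j+\beta\Sigma_{j+1}^\top P\Sigma_{j+1}\big]=0.$$
Write $P_{il}=\mathbf a_i^\top P\mathbf a_l$ and $M_{il}=\mathbf a_i^\top M\mathbf a_l=(\varepsilon-\theta_i)(\varepsilon-\theta_l)+O(h^3)$. Summing the series gives
$$\sum_{i,l=0}^2E_{il}\,\mathbf c_i\mathbf c_l^\top=0,\qquad E_{il}=\frac{M_{il}-(1-\beta z_iz_l)P_{il}}{1-\beta\lambda z_iz_l}.$$

By (23), $\det(\mathbf c_0,\mathbf c_1)\sim-\gamma hC^2$. Cramer's rule gives $\mathbf c_2=t_0\mathbf c_0+t_1\mathbf c_1$, with $t_0=O(h\mu)$ and $t_1=O(\mu^2)$. The critic equation is therefore equivalent to
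$$E_{il}+t_iE_{2l}+t_lE_{i2}+t_it_lE_{22}=0,\qquad i,l\in\{0,1\}.\tag{24}$$

Use the unknowns $\pi=(\pi_1,\pi_2,\pi_3)=(P_{00}/h,\,P_{01}/h,\,P_{11}/\mu)$. The vector $\mathbf a_2$ is a combination of $\mathbf a_0$ and $\mathbf a_1$ with coefficients $O(1/\mu)$. So $E_{02}$, $E_{12}$ and $E_{22}$ are affine in $\pi$, with coefficients $O(h/\mu)$, $O(1)$ and $O(1/\mu)$ respectively.

Divide the three equations (24) by $h^2/(1-\beta\lambda z_0^2)\asymp h^2/\mu^2$, by $h$, and by $\mu$. They become
$$(\alpha-\gamma)^2-(2\gamma+\rho)\pi_1=0,\qquad-(\alpha-\gamma)-\pi_2=0,\qquad \frac m2-\pi_3=0,$$
up to affine terms with coefficients $O(\mu)$. The system thus has a unique solution, within $O(\mu)$ of the solution of these three equations.

Let $\mathbf e_y,\mathbf e_p$ be the coordinate vectors. We have $\mathbf e_p=(\mathbf a_0-\mathbf a_1)/(\theta_1-\theta_0)$ and $\mathbf e_y=\mathbf a_i+\theta_i\mathbf e_p$. Also
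$$\frac{(\alpha-\gamma)^2}{2\gamma+\rho}+\alpha-\gamma=\Lambda-\frac\gamma2.$$
It follows that $\|P\|=O(1/\mu)$ and
$$\begin{aligned}
\mathbf a_0^\top P\mathbf e_p&=\frac h{\mu m}\Big(\Lambda-\frac\gamma2+O(\mu)\Big),&\mathbf a_0^\top P\mathbf e_y&=O(h),\\
\mathbf a_1^\top P\mathbf e_p&=-\tfrac12+O(\mu),&\mathbf a_1^\top P\mathbf e_y&=O(\mu).
\end{aligned}\tag{25}$$

**Step 3: the expected update.** Define
$$G=(G_y,G_p)^\top=\frac{\varepsilon^2}{2hrs}\,\mathbb E\Big[x_0\tilde\eta_0\sum_{j\ge0}(\beta\lambda)^j\delta_j\Big].$$
Then
$$\hat g_\lambda=\frac{2hr}\varepsilon\Big(\frac h{\kappa_1}(\tilde\kappa G_y+G_p),\ -G_y\Big)^\top.\tag{26}$$

Let $F=\begin{pmatrix}1&1\\-\kappa_1&1-\kappa_2\end{pmatrix}$ be the transition matrix of (2). For $j\ge1$ we have $\mathbb E[x_j\tilde\eta_0]=sF^{j-1}B$. Isserlis' formula gives
$$G=\Sigma_0\ell+\sum_{j\ge1}\beta^j\lambda^{j-1}\Sigma_j^\top(\lambda M+\mu^2P)F^{j-1}B=\sum_{i=0}^2G_i\mathbf c_i.$$
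To evaluate the scalars $G_i$, put $\sigma_i=\beta\lambda z_i$ and
$$\mathbf r_i=(I-\sigma_iF)^{-1}B=\frac{\big(1-\sigma_i,\ -\kappa_1\sigma_i-\kappa_2(1-\sigma_i)\big)^\top}{(1-\sigma_iz_1)(1-\sigma_iz_2)}.$$
The terms containing $\ell$ sum to $(\varepsilon-\theta_i)(1+\sigma_i\ell^\top\mathbf r_i)$. Hence
$$G_i=(\varepsilon-\theta_i)\frac{(1-\sigma_i)(1-\sigma_i+\varepsilon\sigma_i)}{(1-\sigma_iz_1)(1-\sigma_iz_2)}+\mu^2\beta z_i\,\mathbf a_i^\top P\mathbf r_i+O(Q\|\mathbf r_i\|).$$

We have $1-\sigma_0\asymp\mu^2$, $1-\sigma_1=\mu m(1+O(\mu))$ and $1-\sigma_2=\kappa+O(\mu^2)$. So $\mathbf r_0=-\mathbf e_p+O(\mu)$, $\mathbf r_1=\mathbf e_y/(2\kappa)-\mathbf e_p+O(\mu)$ and $\mathbf r_2=O(1)$. With (25), this gives
$$G_0=-\frac{h\mu}m\Big(\Lambda-\frac\gamma2+O(\mu)\Big),\qquad G_1=\frac{\mu^2}2\Big(1-\frac{m^2}\kappa+O(\mu)\Big),\qquad G_2=-\frac\kappa{2-\kappa}+O(\mu).$$
Combining these with (23),
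$$\frac{G_y}{Ch\mu}=\Psi_1+O(\mu),\qquad \frac{G_p}{Ch\mu^2}=\Psi_2+O(\mu),\tag{27}$$
where
$$\Psi_1=\frac{\gamma m}{2\kappa}-\frac\Lambda m,\qquad \Psi_2=\frac\kappa{(2-\kappa)^2}\Big(\frac{\gamma m^2}6+\frac{\alpha^2s_eT}C\Big)-\frac\gamma2.$$

For fixed $h$ and $\lambda$, the residues, the critic and the update are rational functions of $(m,\kappa)$. Our estimates use only these formulas and lower bounds on the moduli of their denominators. They therefore hold on a fixed complex neighbourhood of the compact set. By Cauchy's estimate, (27) also holds in $C^1$.

**Step 4: the rest point and its stability.** The map $\Psi=(\Psi_1,\Psi_2)$ vanishes at $\kappa=\kappa_T$, $m=\sqrt{2\Lambda\kappa_T/\gamma}$. For $T\in[0,T_0]$ these points form a compact subset of $(0,\infty)\times(0,2)$. We have $\partial_\kappa\Psi_1<0$, and the other three partial derivatives are positive. So $\det\partial\Psi/\partial(m,\kappa)>0$.

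Let $\hat\Psi_1,\hat\Psi_2$ be the left sides of (27). A nondegenerate zero persists under a small $C^1$ perturbation. For small $\mu$, $\hat\Psi$ therefore has a zero within $O(\mu)$ of the zero of $\Psi$, uniformly in $T$. By (26), this is a rest point.

For stability, use the coordinates $\nu=\kappa_1/\mu=m\kappa$ and $\tilde\kappa=\kappa+O(\mu)$. The change from $(m,\kappa)$ preserves orientation. After a constant positive rescaling of time, the flow $\dot k=-\hat g_\lambda$ is
$$\dot\nu=-\frac{T^2\mu^2}\nu\big(\tilde\kappa\hat\Psi_1+\mu\hat\Psi_2\big),\qquad \dot{\tilde\kappa}=\hat\Psi_1.$$
At the rest point its Jacobian has
$$\text{trace}=-\frac{\gamma\nu}{\kappa^3}-\frac\Lambda\nu+O(\mu)<0,\qquad \text{determinant}=\frac{T^2\mu^3}\nu\,\det\frac{\partial\hat\Psi}{\partial(\nu,\tilde\kappa)}>0.$$
Both eigenvalues therefore have negative real part.

**Step 5: the cost.** Here $d=\kappa+O(\mu)$, $w=2(2-\kappa)+O(\mu)$ and $L=C\kappa_1(1+O(\mu))$. Equation (5) gives $\Pi^\circ=\gamma hC\mu m(1+O(\mu))$, and (4) gives $Y^\circ=O(1)$. By (6),
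$$J=\frac{\gamma m\mu}{\alpha^2h}\,rC\,(1+O(\mu)).$$
Substituting $m=\sqrt{2\Lambda\kappa_T/\gamma}+O(\mu)$ completes the proof. ∎

## D Assumptions ledger

Every statement concerns the plant (1), with an Ornstein–Uhlenbeck disturbance and the learner of §2.2.

| Statement | Scope | Status |
|---|---|---|
| Lemmas 1–3, Proposition 2 | every $h$ | proved |
| Proposition 1 (policy-class gap) | default instance, $h\to0$ | proved |
| Theorems 1 and 2 (location, cost) | $\lambda=0$, $\rho\le\alpha$, small $h$ | proved |
| Theorem 3 (horizon) | $\Lambda>0$, $\lambda$ near one, bounded $T$ | proved |
| Convergence to $k_{\rm eq}$ | expected or stochastic update | not claimed |
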